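# A Short Proof of Full Robustness for a Scale Parameter under Log-Exponentially Varying Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desgagné (2013) proved that the posterior of a scale parameter ignores, in the limit, outliers and a misspecified prior scale that move to 0 or ∞ at arbitrary rates. The theorem concerns positive continuous densities with monotone tails on the logarithmic scale. The conflicting tails must be log-exponentially varying with exponent $\gamma<1$, and the remaining sources must jointly have lighter tails and give a proper posterior. We give a short proof under the same hypotheses. One application of the mean value theorem leads to a pointwise bound on the posterior, and the results then follow by dominated convergence. No convolution asymptotics or iterated limits are needed, and the convergence is obtained in total variation.

**Keywords:** Bayesian robustness, conflicting information, scale parameter, log-exponentially varying functions, dominated convergence

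## 1 Introduction

When the sources of information in a Bayesian model disagree, their tails decide which of them the posterior follows. The inference is fully robust if a source loses all of its influence as it moves away from the others. The main difficulty in proving this property is to show that no posterior mass follows the moving source.

Early results for a location parameter are due to Dawid (1973) and O'Hagan (1979), and Desgagné and Angers (2007) treat several conflicting locations moving at arbitrary rates. For a scale parameter, Andrade and O'Hagan (2006) obtain partial robustness. Full robustness is Theorem 1 of Desgagné (2013), which is the subject of this paper. O'Hagan and Pericchi (2012) review the field.

Simplified proofs exist for related regression models. Hamura (2023) works with one specific family of error densities, and Gagnon (2025) with a restricted class of priors. In both papers the prior is not in conflict, the outliers move along linear paths, and tails with $0<\gamma<1$ are not covered. The only proof of the full scale theorem that we know of is the original one.

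In Section 2, we recall the log-exponentially varying functions and state the inequality on which our proof rests. The weight in this inequality is adapted from the criterion of Pitman (1980) for subexponential distributions. The symmetry used with it is standard in that theory (Foss, Korshunov and Zachary 2013) and also appears in Desgagné (2013).

In Section 3, we state the theorem and a pointwise bound on the posterior. We keep three ideas from Desgagné (2013): the normalization of the posterior, the comparisons based on monotone tails, and the pairing of each conflicting factor with its own density. None of the results of that paper is assumed. Separating a dominated part from a negligible remainder is also the strategy of Hamura (2023), and the final use of Scheffé's lemma follows Gagnon (2025).

An example in Section 4 explains the form of the bound. Section 5 concludes with a comparison to the original argument, and Section 6 contains the proofs.

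## 2 Log-exponentially varying functions

### 2.1 Definitions

**Definition 1** (Desgagné 2013)**.** *Let $\gamma\geqslant0$, $\delta\geqslant0$ and $\alpha\in\mathbb R$. A positive continuous function $F$ on $(0,\infty)$ is log-exponentially varying at $\infty$, written $F\in L_{\gamma,\delta,\alpha}(\infty)$, if for all large $z$*

$$F(z)=\exp(-\delta(\log z)^\gamma)(\log z)^{-\alpha}S(z),$$

*where $S(z^\nu)/S(z)\to1$ as $z\to\infty$ for every $\nu>0$. We write $F\in L_{\gamma,\delta,\alpha}(0)$ if $F(1/z)\in L_{\gamma,\delta,\alpha}(\infty)$.*

### 2.2 Properties

Besides dominated convergence, we use two textbook results.

- *Uniform convergence theorem* (Bingham, Goldie and Teugels 1987, Theorems 1.2.1 and 1.5.2). If $\rho$ is positive and measurable and $\rho(\nu u)/\rho(u)\to\nu^{-\alpha}$ as $u\to\infty$ for every $\nu>0$, then this convergence is uniform for $\nu$ in compact subsets of $(0,\infty)$.
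- *Scheffé's lemma* (Scheffé 1947). If a sequence of probability densities converges pointwise to a probability density, then it converges in $L^1$.

The original proof also relies on the uniformity in the first result, in its Section 7.1. All that we need about the conflicting tails is contained in the next proposition.

**Proposition 1** (Tail ratios)**.** *Let $g$ be positive, continuous, bounded and integrable on $\mathbb R$, and non-increasing on some interval $[A,\infty)$. Suppose that $g(\log z)\in L_{\gamma,\delta,\alpha}(\infty)$ with $\gamma<1$. Then*

**i)** *for every $t\in\mathbb R$, $g(y-t)/g(y)\to1$ as $y\to\infty$;*

**ii)** *there are a constant $Y$ and a bounded integrable function $\psi\geqslant0$ such that*

$$\frac{g(t)\,g(y-t)}{g(y)}\leqslant\psi(t)+\psi(y-t)\quad\text{for all }y\geqslant Y\text{ and }t\in\mathbb R.\tag{1}$$

*Proof.* See Section 6.1.

## 3 Resolution of conflicts in a scale parameter model

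### 3.1 Model and notation

Given $\sigma>0$, the positive observations $X_1,\ldots,X_n$ are independent with densities $(1/\sigma)f_i(x_i/\sigma)$. The prior density is $(1/\phi)\pi(\sigma/\phi)$, with known scale $\phi>0$.

The functions $\pi,f_1,\ldots,f_n$ are positive and continuous on $(0,\infty)$. They are proper densities, except that a non-conflicting prior may be improper. The functions $z\pi(z)$ and $zf_i(z)$ have monotone tails: they are non-decreasing near 0 and non-increasing near $\infty$. In particular, they are bounded.

Set $x_0=\phi$, and partition $\{0,1,\ldots,n\}$ into sets $K$, $L$ and $R$, with indicators $k_i$, $l_i$ and $r_i$. The value $x_i$ is fixed if $i\in K$, tends to 0 if $i\in L$, and tends to $\infty$ if $i\in R$. The only requirement on the conflicting values is that

$$\omega=\min\big(\{1/x_i:i\in L\}\cup\{x_i:i\in R\}\big)\to\infty.$$

Write $\mathbf{x_n}$ for all the observations and $\mathbf{x_k}$ for the fixed ones. The complete posterior and the posterior based on the fixed values are

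$$\pi(\sigma\mid\mathbf{x_n},\phi)=\frac{(\sigma/\phi)\pi(\sigma/\phi)\prod_{i=1}^n(1/\sigma)f_i(x_i/\sigma)}{\sigma\,m(\mathbf{x_n}\mid\phi)},\tag{2}$$

$$\pi(\sigma\mid\mathbf{x_k},\phi^{k_0})=\frac{((\sigma/\phi)\pi(\sigma/\phi))^{k_0}\prod_{i=1}^n((1/\sigma)f_i(x_i/\sigma))^{k_i}}{\sigma\,m(\mathbf{x_k}\mid\phi^{k_0})},\tag{3}$$

where the marginals $m$ are the normalizing constants.

The theorem presupposes that (3) exists. This holds exactly when at least one fixed source has a proper density, which we assume, and then (2) exists as well. Conditions iii) and iv) below force $K\neq\varnothing$. Hence the only case set aside is that of an improper prior as the sole fixed source, in which there is no limiting posterior.

### 3.2 Resolution of conflicts

**Theorem 1** (Robustness; Desgagné 2013)**.** *In the model of Section 3.1, suppose that*

**i)** *$z\pi(z)$ is log-exponentially varying with $\gamma<1$, at $\infty$ if $l_0=1$ and at $0$ if $r_0=1$;*

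**ii)** *for $i=1,\ldots,n$, $zf_i(z)$ is log-exponentially varying with $\gamma<1$, at $\infty$ if $r_i=1$ and at $0$ if $l_i=1$, where $(\gamma,\delta,\alpha)$ may differ from one source to another;*

**iii)**
$$\frac{(z\pi(z))^{k_0}\prod_{i=1}^n((1/z)f_i(1/z))^{k_i}}{((1/z)\pi(1/z))^{l_0}\prod_{i=1}^n(zf_i(z))^{l_i}}\to0\quad\text{as }z\to0;$$

**iv)**
$$\frac{(z\pi(z))^{k_0}\prod_{i=1}^n((1/z)f_i(1/z))^{k_i}}{((1/z)\pi(1/z))^{r_0}\prod_{i=1}^n(zf_i(z))^{r_i}}\to0\quad\text{as }z\to\infty.$$

*Then*

**a)** $m(\mathbf{x_n}\mid\phi)\sim m(\mathbf{x_k}\mid\phi^{k_0})\,((1/\phi)\pi(1/\phi))^{l_0+r_0}\prod_{i=1}^nf_i(x_i)^{l_i+r_i}$ *as* $\omega\to\infty$;

**b)** $\pi(\sigma\mid\mathbf{x_n},\phi)\to\pi(\sigma\mid\mathbf{x_k},\phi^{k_0})$ *for every* $\sigma>0$, *as* $\omega\to\infty$;

**c)** $\sigma\pi(\sigma\mid\mathbf{x_n},\phi)\to0$ *as* $|\log\sigma|\to\infty$ *and* $\omega\to\infty$, *at any rates;*

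**d)** $\sigma\mid\mathbf{x_n},\phi$ *converges to* $\sigma\mid\mathbf{x_k},\phi^{k_0}$ *in total variation, and hence in distribution, as* $\omega\to\infty$.

*Proof.* See Section 6.3.

Here $\sim$ means that the ratio tends to 1. The original statement of d) asserts convergence in distribution.

### 3.3 A bound on the posterior

On the logarithmic scale, the prior and the observations can be treated alike. Let

$$t=\log\sigma,\qquad y_i=\log x_i,\qquad g_0(u)=e^{-u}\pi(e^{-u}),\qquad g_i(u)=e^uf_i(e^u)\quad(i\geqslant1).$$

For some $A>0$, every $g_i$ is non-decreasing on $(-\infty,-A]$ and non-increasing on $[A,\infty)$. By conditions i) and ii), Proposition 1 applies to $g_i(u)$ for $i\in R$ and to $g_i(-u)$ for $i\in L$. With empty products equal to 1, conditions iii) and iv) become

$$\lim_{t\to-\infty}\frac{\prod_{i\in K}g_i(-t)}{\prod_{i\in L}g_i(t)}=0,\qquad\lim_{t\to\infty}\frac{\prod_{i\in K}g_i(-t)}{\prod_{i\in R}g_i(t)}=0.\tag{4}$$

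Replacing $t$, $y_i$ and $g_i(u)$ by $-t$, $-y_i$ and $g_i(-u)$ exchanges $L$ and $R$ and preserves these hypotheses. We call this operation *reflection*.

Under (3), the density of $t$ is

$$p(t)=\sigma\pi(\sigma\mid\mathbf{x_k},\phi^{k_0})=c_0\prod_{i\in K}g_i(y_i-t),$$

where $c_0$ depends only on the fixed sources. Define

$$h(t)=p(t)\prod_{i\in L\cup R}\frac{g_i(y_i-t)}{g_i(y_i)}.\tag{5}$$

The ratio in (5) equals $(\sigma/\phi)\pi(\sigma/\phi)/((1/\phi)\pi(1/\phi))$ for $i=0$, and $(1/\sigma)f_i(x_i/\sigma)/f_i(x_i)$ for $i\geqslant1$. Comparing (2) with (3) and using $dt=d\sigma/\sigma$, we get

$$\sigma\pi(\sigma\mid\mathbf{x_n},\phi)=\frac{h(t)}{\int h},\qquad\int h=\frac{m(\mathbf{x_n}\mid\phi)}{m(\mathbf{x_k}\mid\phi^{k_0})((1/\phi)\pi(1/\phi))^{l_0+r_0}\prod_{i=1}^nf_i(x_i)^{l_i+r_i}},\tag{6}$$

where integrals are over $\mathbb R$. Finally, let

$$\varepsilon(t)=\begin{cases}p(t)\big/\prod_{i\in R}g_i(t),&t\geqslant0,\\[2pt] p(t)\big/\prod_{i\in L}g_i(t),&t<0.\end{cases}$$

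Neither $p$ nor $\varepsilon$ depends on the conflicting values.

**Proposition 2** (Posterior bound)**.** *Under the hypotheses of Theorem 1, $\varepsilon$ is bounded and $\varepsilon(t)\to0$ as $|t|\to\infty$. Moreover, there are a constant $B$ and a bounded integrable function $\psi\geqslant0$ such that, for all sufficiently large $\omega$ and all $t\in\mathbb R$,*

$$h(t)\leqslant B\varepsilon(t)\tag{7}$$

*and*

$$h(t)\leqslant p(t)+B\varepsilon(t)\sum_{j\in L\cup R}\big(\psi(t)+\psi(y_j-t)\big).\tag{8}$$

*Proof.* See Section 6.2.

The right side of (8) is a fixed integrable function plus one moving term for each conflicting value. Each moving term is multiplied by $\varepsilon$, so its mass vanishes as it moves away.

## 4 Example

The moving terms in (8) cannot be dropped. Take $n=1$, $\phi=1$, $K=\{0\}$ and $R=\{1\}$, with

$$z\pi(z)=(1+|\log z|)^{-3},\qquad zf_1(z)=\tfrac12(1+|\log z|)^{-2}.$$

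The hypotheses of Theorem 1 hold, and $\varepsilon(t)=2/(1+t)$ for $t\geqslant0$. For $y_1>0$,

$$h(t)=\frac{(1+y_1)^2}{(1+|t|)^3(1+|y_1-t|)^2},\qquad\text{so}\qquad h(y_1)=\frac1{1+y_1}=\frac{\varepsilon(y_1)}2.$$

A function that dominates $h$ for all large $y_1$ is therefore at least $1/(1+t)$ for large $t$, and is not integrable. The same computation shows that (7) is sharp here, up to the constant.

## 5 Conclusion

The robustness theorem of Desgagné (2013) follows, under its original hypotheses, from the elementary inequality (1).

The original proof first finds the exact asymptotics of a convolution integral and of a related supremum. This requires cutting the integral into three parts at an auxiliary level, with different estimates for $\gamma=0$ and $0<\gamma<1$. It then cuts the marginal into three parts in the same way, and uses a third iterated limit for convergence in distribution.

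These steps can be omitted because (1) is a pointwise bound valid on the whole line. It comes from one estimate for all $\gamma\in[0,1)$, and it shows where escaping mass could lie. Dominated convergence can then be applied with no auxiliary level.

## 6 Proofs

### 6.1 Proof of Proposition 1

For $u>0$, set $\rho(u)=g(u)\exp(\delta u^\gamma)$. By Definition 1, $\rho(u)=u^{-\alpha}S(e^u)$ for large $u$. Hence $\rho(\nu u)/\rho(u)\to\nu^{-\alpha}$ as $u\to\infty$, and by the uniform convergence theorem this holds uniformly for $\nu\in[1/2,2]$. For $y>\max(t,0)$,

$$\frac{g(y-t)}{g(y)}=\frac{\rho(y-t)}{\rho(y)}\exp\big(\delta(y^\gamma-(y-t)^\gamma)\big).\tag{9}$$

For fixed $t$, both factors tend to 1 as $y\to\infty$, since $(y-t)/y\to1$ and $\gamma<1$. This proves i).

For ii), choose $C$ and $Y\geqslant\max(A,1)$ such that $\rho(\nu y)\leqslant C\rho(y)$ whenever $y\geqslant Y$ and $\nu\in[1/2,1]$. Let $y\geqslant Y$. If $0<t\leqslant y/2$, the mean value theorem and $y-t\geqslant t$ give

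$$y^\gamma-(y-t)^\gamma\leqslant\gamma t(y-t)^{\gamma-1}\leqslant\gamma t^\gamma,$$

so the ratio (9) is at most $C\exp(\delta\gamma t^\gamma)$. If $t\leqslant0$, then $g(y-t)/g(y)\leqslant1$ by monotonicity. Thus, for all $t\leqslant y/2$, the left side of (1) is at most

$$\psi(t)=\begin{cases}g(t),&t\leqslant0,\\ Cg(t)\exp(\delta\gamma t^\gamma),&t>0.\end{cases}$$

The left side of (1) is unchanged when $t$ is replaced by $y-t$, so it is at most $\psi(y-t)$ for $t\geqslant y/2$. This gives (1).

It remains to check that $\psi$ is bounded and integrable. If $\delta\gamma=0$, this is inherited from $g$. Otherwise, $\psi(t)=C\rho(t)\exp(-\delta(1-\gamma)t^\gamma)$ for $t>0$, and it suffices that $\rho$ grows at most polynomially. This follows by iterating the bound $\rho(2u)\leqslant2^{1-\alpha}\rho(u)$, valid for large $u$, since $\rho$ is continuous. □

### 6.2 Proof of Proposition 2

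Let $c=\max_{i\in K}|y_i|$. For $t\geqslant A+c$ and $i\in K$, we have $y_i-t\leqslant c-t\leqslant-A$, so $g_i(y_i-t)\leqslant g_i(c-t)$. Therefore

$$\varepsilon(t)\leqslant c_0\,\frac{\prod_{i\in K}g_i(c-t)}{\prod_{i\in R}g_i(t-c)}\;\prod_{i\in R}\frac{g_i(t-c)}{g_i(t)}\to0\quad\text{as }t\to\infty,$$

by (4) at $t-c$ and Proposition 1 i). Reflection gives the same limit at $-\infty$. Since $\varepsilon$ is bounded on bounded intervals, it is bounded.

Apply Proposition 1 ii) to each conflicting source, by reflection for those in $L$, and let $\psi$ be the sum of the resulting functions. For all sufficiently large $\omega$, every $i\in L\cup R$ satisfies $|y_i|\geqslant A$ and

$$b_i(t):=\frac{g_i(t)\,g_i(y_i-t)}{g_i(y_i)}\leqslant\psi(t)+\psi(y_i-t),\qquad t\in\mathbb R.\tag{10}$$

There are at most $n$ conflicting sources, so any product of distinct $b_i$ is at most $B=(1+2\sup\psi)^n$.

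Let $t\geqslant0$. For $i\in L$ we have $y_i-t\leqslant y_i\leqslant-A$, so the corresponding ratio in (5) is at most 1. Hence

$$h(t)\leqslant p(t)\prod_{i\in R}\frac{g_i(y_i-t)}{g_i(y_i)}=\varepsilon(t)\prod_{i\in R}b_i(t).$$

The right side is at most $B\varepsilon(t)$, which is (7). It equals $p(t)$ if $R$ is empty, and otherwise it is at most $B\varepsilon(t)b_j(t)$ for any $j\in R$. Together with (10), this gives (8). The case $t<0$ follows by reflection. □

### 6.3 Proof of Theorem 1

It is enough to take limits along an arbitrary sequence of conflicting values with $\omega\to\infty$. By (5) and Proposition 1 i), $h\to p$ pointwise.

**Proof of result a)**

Write (8) as $h\leqslant\Psi+E$, where

$$\Psi(t)=p(t)+B\,|L\cup R|\,\varepsilon(t)\psi(t),\qquad E(t)=B\varepsilon(t)\sum_{j\in L\cup R}\psi(y_j-t).$$

Then

$$\min(h,\Psi)\leqslant h\leqslant\min(h,\Psi)+E.$$

The function $\Psi$ is fixed and integrable, and $\Psi\geqslant p$. By dominated convergence, $\int\min(h,\Psi)\to\int p=1$.

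Since $\varepsilon$ is bounded and vanishes at $\pm\infty$, and $|y_j|\to\infty$ for $j\in L\cup R$, dominated convergence also gives

$$\int E=B\sum_{j\in L\cup R}\int\varepsilon(y_j-u)\,\psi(u)\,du\to0.$$

Hence $\int h\to1$, which is result a) by (6).

**Proof of results b), c) and d)**

By (6), $\sigma\pi(\sigma\mid\mathbf{x_n},\phi)=h(t)/\int h\to p(t)$ for every $t$, which is b).

For all sufficiently large $\omega$ we have $\int h\geqslant1/2$, so (7) gives

$$\sigma\pi(\sigma\mid\mathbf{x_n},\phi)\leqslant2B\,\varepsilon(\log\sigma)\quad\text{for all }\sigma>0.$$

The right side does not depend on the conflicting values and tends to 0 as $|\log\sigma|\to\infty$. This proves c).

Finally, d) follows from b) and Scheffé's lemma. □
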